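# A sharp Helly number for Minty's theorem in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a multi-valued mapping $k$-point monotone if it has a monotone selection on every set of at most $k$ points. For $k=2$ this is the definition of monotonicity, read literally, in a recent paper on split variational inclusions. We determine how many points are needed for resolvents to exist. Consider upper semicontinuous mappings with nonempty compact convex values of dimension at most $d$ in an infinite-dimensional real Hilbert space. Minty's surjectivity theorem holds for all $k$-point monotone mappings of this class if and only if $k\ge d+2$. The same threshold governs variational inequalities and fixed points of $k$-point nonexpansive mappings on bounded closed convex sets. With $d+1$ points, even approximate solutions can fail to exist for Lipschitz mappings. In particular, two points do not suffice for segment-valued mappings.

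Keywords: Monotone mapping, Resolvent, Split variational inclusion problem, Helly's theorem, Finiteness principle, Fixed point problem

2020 MSC: 47H05, 47H04, 47H10, 49J40, 52A35

## 1 Introduction

Throughout, $\mathbb H$, $\mathbb H_1$ and $\mathbb H_2$ are real Hilbert spaces. Given multi-valued mappings $B_i$ on $\mathbb H_i$ and a bounded linear operator $\mathbb A:\mathbb H_1\to\mathbb H_2$, the split variational inclusion problem asks for a point $\tilde x$ with
$$0\in B_1\tilde x,\qquad 0\in B_2(\mathbb A\tilde x).$$
It is a special case of a problem posed by Moudafi [16] in 2011. In 2012, Byrne et al. [3] solved it by repeating the step
$$v_m=J^{B_1}_\lambda\big(x_m+\delta\mathbb A^*(J^{B_2}_\lambda-I)\mathbb Ax_m\big),\qquad J^B_\lambda=(I+\lambda B)^{-1}. \tag{1.1}$$
Kazmi and Rizvi [10] added a fixed point constraint, and in 2023 Husain, Khairoowala and Asad [8] added finitely many. Step (1.1) is well defined because of Minty's theorem [15], which says that $I+\lambda B$ is onto when $B$ is maximal monotone and $\lambda>0$.

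Monotonicity usually means that
$$\langle u-v,x-y\rangle\ge0 \tag{1.2}$$
for all $x,y$ and *all* $u\in Bx$, $v\in By$. The definition printed in [8, Section 2] asks only that, for all $x,y$, there *exist* $u\in Bx$ and $v\in By$ satisfying (1.2). The usual notion is presumably intended. The printed condition is nevertheless meaningful: it says that $B$ has a monotone selection on every two-point set. If a compact-valued mapping has a monotone selection on every finite set, then it has a global one by Tychonoff's theorem. This suggests the following question.

*On how many points at a time must monotone values be available for the resolvent in (1.1) to exist?*

These conditions survive enlargement of the values, so maximality is not a useful assumption. We use upper semicontinuity and compact convex values instead. For everywhere defined monotone mappings, these properties imply maximality.

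Several related results are known. Browder [2] and Hartman and Stampacchia [6] solved monotone variational inequalities. Existence theorems are also available when *every* $u\in Bx$ can be matched with *some* $v\in By$; see Konnov and Yao [12] and Rieger and Weth [18]. The fixed point theorems of Markin [14] and Nadler [17] use the Hausdorff metric and have the same order of quantifiers. For surjectivity under other relaxations of monotonicity, see [1, 9]. Our hypothesis differs in that no value may be prescribed.

The result closest in form to ours is the finiteness principle of Fefferman and Shvartsman [5]. For compact convex values of dimension at most $d$, nonexpansive selections on all sets of at most $2^{d+1}$ points yield a global Lipschitz selection. Its Lipschitz constant is bounded in terms of $d$ but need not be $1$, so this does not give a fixed point.

In this paper we show that, in infinite dimensions and for values of dimension at most $d$, the answer is exactly $d+2$. The same number is exact for variational inequalities and for fixed points. Sufficiency follows by combining Helly's theorem with the classical Browder–Minty argument, although a global monotone selection need not exist (Example 4.2). The main work is the construction showing that $d+1$ points are not enough. To our knowledge, the question has not been considered before. Our results concern existence, and we make no claim about convergence of the iteration in [8] under the weaker definitions.

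## 2 Preliminaries

Let $C\subset\mathbb H$ and let $k\ge1$ be an integer. A *selection* of $B:C\to2^{\mathbb H}$ on $F\subset C$ is a mapping $b:F\to\mathbb H$ with $b(x)\in Bx$ for all $x\in F$.

**Definition 2.1.** A mapping $B:C\to2^{\mathbb H}$ is called

(i) *$k$-point monotone* if on every $F\subset C$ with $|F|\le k$ it has a selection $b$ such that
$$\langle b(x)-b(y),x-y\rangle\ge0,\quad\forall\,x,y\in F;$$

(ii) *$k$-point nonexpansive* if on every such $F$ it has a selection $b$ such that
$$\|b(x)-b(y)\|\le\|x-y\|,\quad\forall\,x,y\in F.$$

We write $\mathcal U_d(C)$ for the class of mappings $C\to2^{\mathbb H}$ that are upper semicontinuous in the norm topologies and have nonempty compact convex values of affine dimension at most $d$. It contains $x\mapsto\operatorname{conv}\{f_0(x),\dots,f_d(x)\}$ whenever the $f_j$ are continuous. Recall that the intersection of a compact-valued upper semicontinuous mapping with a mapping of closed graph is upper semicontinuous.

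**Lemma 2.2 (Helly; see [4]).** *A family of compact convex subsets of an affine space of dimension at most $d$ has a common point if every subfamily of at most $d+1$ members has one.*

**Lemma 2.3 (Minimax theorem; see [19]).** *If $V,W\subset\mathbb H$ are nonempty and convex and $V$ is compact, then*
$$\max_{v\in V}\inf_{w\in W}\langle v,w\rangle=\inf_{w\in W}\max_{v\in V}\langle v,w\rangle .$$

The next lemma is a standard consequence of Kakutani's fixed point theorem.

**Lemma 2.4.** *Let $D\subset\mathbb H$ be nonempty, compact, convex and finite-dimensional. Let $G:D\to2^{\mathbb H}$ be upper semicontinuous with nonempty compact convex values. Then there are $x\in D$ and $u\in Gx$ with $\langle u,y-x\rangle\ge0$ for all $y\in D$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the span of $D$. Apply Kakutani's theorem on the compact convex set $D\times\operatorname{conv}\Pi G(D)$ to the mapping
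$$(x,v)\mapsto\Big(\operatorname*{argmin}_{y\in D}\langle v,y\rangle\Big)\times\Pi Gx.\qquad\square$$

We also need the fact that $d+1$ points cannot occupy $d+1$ different scales.

**Lemma 2.5.** *Let $\infty=\ell_0>\ell_1>\dots>\ell_{d+1}=0$, and let $F\subset\mathbb H$ satisfy $1\le|F|\le d+1$. There are $j\in\{0,\dots,d\}$ and a partition of $F$ into clusters of diameter at most $d\,\ell_{j+1}$ such that points of different clusters are more than $\ell_j$ apart.*

**Proof.** Join two points of $F$ when their distance is at most $\ell_j$, and let $c_j$ be the number of connected components of this graph. Then
$$1=c_0\le c_1\le\dots\le c_{d+1}\le d+1,$$
so $c_j=c_{j+1}$ for some $j$. These two graphs have the same components, which we take as the clusters. $\square$

## 3 Main Result

**Theorem 3.1.** *Let $\mathbb H$ be an infinite-dimensional real Hilbert space, and let $k\ge1$ and $d\ge0$ be integers. The following statements are equivalent.*

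*(i) $k\ge d+2$.*

*(ii) For every $k$-point monotone $B\in\mathcal U_d(\mathbb H)$ and every $\lambda>0$, the mapping $I+\lambda B$ is onto.*

*(iii) For every nonempty bounded closed convex $C\subset\mathbb H$ and every $k$-point monotone $B\in\mathcal U_d(C)$, there are $\tilde x\in C$ and $u\in B\tilde x$ with $\langle u,y-\tilde x\rangle\ge0$ for all $y\in C$.*

*(iv) For every such $C$ and every $k$-point nonexpansive $T\in\mathcal U_d(C)$ with $T(C)\subset C$, there is $\tilde x\in C$ with $\tilde x\in T\tilde x$.*

We deduce this from Theorems 3.2 and 3.4. The first holds in every real Hilbert space.

**Theorem 3.2.** *Let $C\subset\mathbb H$ be nonempty, closed and convex, and let $B\in\mathcal U_d(C)$ be $(d+2)$-point monotone. Let $z\in\mathbb H$ and $\mu\ge0$, and assume that $\mu>0$ or that $C$ is bounded. Then there are $\tilde x\in C$ and $u\in B\tilde x$ such that*
$$\langle\mu(\tilde x-z)+u,\;y-\tilde x\rangle\ge0,\quad\forall\,y\in C. \tag{3.1}$$

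**Proof.** After a translation we may assume that $0\in C$. Put $h(y,e)=\max_{v\in By}\langle v,e\rangle$. There are four steps, of which the last three follow the Browder–Minty method (compare [2, 12]).

**Step 1.** Define
$$B^\circ x=\{u\in Bx:\ \langle u,y-x\rangle\le h(y,y-x)\ \text{ for all }y\in C\}. \tag{3.2}$$
We show that $B^\circ x\neq\emptyset$. Each $y$ in (3.2) determines a compact convex subset of $Bx$. Given $y_0,\dots,y_d\in C$, take a monotone selection $b$ on $\{x,y_0,\dots,y_d\}$. Then
$$\langle b(x),y_i-x\rangle\le\langle b(y_i),y_i-x\rangle\le h(y_i,y_i-x),$$
so $b(x)$ belongs to the $d+1$ corresponding subsets. Lemma 2.2 gives the claim.

The inequalities in (3.2) define a closed set of pairs $(x,u)$. Hence $B^\circ$ is upper semicontinuous with nonempty compact convex values.

**Step 2.** Let $F\subset C$ be finite with $0\in F$. By Lemma 2.4 there are $x_F\in\operatorname{conv}F$ and $u_F\in B^\circ x_F$ such that, for all $y\in F$,
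$$0\le\langle\mu(x_F-z)+u_F,y-x_F\rangle\le\mu\langle x_F-z,y-x_F\rangle+h(y,y-x_F). \tag{3.3}$$
If $\mu>0$, the choice $y=0$ gives
$$\|x_F\|\le\|z\|+\mu^{-1}\max_{v\in B0}\|v\|. \tag{3.4}$$
Under either hypothesis, therefore, all the points $x_F$ lie in one bounded closed convex set $D\subset C$. Put
$$\Psi_y(x)=\mu\langle y-z,y-x\rangle+h(y,y-x).$$
Adding $\mu\|y-x_F\|^2$ to the right side of (3.3), we obtain $\Psi_y(x_F)\ge0$ for all $y\in F$.

**Step 3.** Since $By$ is compact and $D$ is bounded, $x\mapsto h(y,y-x)$ is a uniform limit on $D$ of maxima of finitely many continuous affine functions. Thus $\Psi_y$ is weakly continuous on $D$. The sets $\{x\in D:\Psi_y(x)\ge0\}$, $y\in C$, are weakly compact, and they have the finite intersection property by Step 2. Let $\tilde x$ belong to all of them.

**Step 4.** Fix $y\in C$ and put $y_t=\tilde x+t(y-\tilde x)$ for $0<t\le1$. Dividing $\Psi_{y_t}(\tilde x)\ge0$ by $t$ gives
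$$\mu\langle y_t-z,y-\tilde x\rangle+h(y_t,y-\tilde x)\ge0 .$$
Let $t\to0$. By upper semicontinuity,
$$\max_{u\in B\tilde x}\langle\mu(\tilde x-z)+u,y-\tilde x\rangle\ge0 .$$
This holds for every $y\in C$, so Lemma 2.3 yields (3.1). $\square$

We turn to sharpness. Removing a zero by pushing it along a noncompact curve is an old idea; see Klee [11] and Lin and Sternfeld [13], and the related paths of Hirsch, Papadimitriou and Vavasis [7]. We need a perturbation with an additional property: near the curve, multiplying it by a scalar function close to $1$ must nearly restore monotonicity. A skew linear term makes this possible.

Let $E$ be the space of complex square integrable functions on $[-\sqrt3,\sqrt3]$ with normalized Lebesgue measure. We regard it as a real Hilbert space with $\langle f,g\rangle=\operatorname{Re}\int f\bar g$. Put $(Kf)(\xi)=i\xi f(\xi)$ and $M=I+K$. Then
$$\langle Mx,x\rangle=\|x\|^2,\qquad\|x\|\le\|Mx\|\le2\|x\|. \tag{3.5}$$

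**Lemma 3.3.** *Let $0<\theta<1$. There are constants $\Lambda\ge2$ and $\eta_0>0$, and $\Lambda$-Lipschitz mappings $p:E\to E$ and $\chi:E\to[0,1]$ with $\|p(x)\|\le2$ for all $x$, that have the following properties.*

*(a) If $t_m\in[0,1]$ and $Mx_m+t_mp(x_m)\to0$, then $\chi(x_m)\to1$ and $\limsup t_m\le\theta$.*

*(b) Let $\chi(c)>0$ and $0<\eta\le\eta_0$. On the closed ball $V$ with centre $c$ and radius $\eta$ there is a $\Lambda$-Lipschitz function $\varphi$ with $0\le\varphi\le2\Lambda\eta\le1$ such that $Q=(1-\varphi)p$ satisfies*
$$\langle Q(x)-Q(y),x-y\rangle\ge-\tfrac14\|x-y\|^2,\quad\forall\,x,y\in V.$$

**Proof.** **Step 1.** We construct a curve. Let $w(s)\in E$ be the function $\xi\mapsto e^{is\xi}$. Then $w'=Kw$, the vectors $w(s)$ and $Kw(s)$ are orthonormal, and
$$\langle w(s),w(t)\rangle=\frac{\sin(\sqrt3(s-t))}{\sqrt3(s-t)}\qquad(s\ne t). \tag{3.6}$$
For $s\ge-1$ put
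$$\tau(s)=\theta(1-e^{-s}),\qquad\gamma(s)=\tau(s)w(s),\qquad n(s)=Mw(s).$$
Since $\gamma'=\tau'w+\tau Kw$ and $\tau'+\tau=\theta$, we have
$$\langle w,n\rangle=1,\quad\langle\gamma',n\rangle=\theta,\quad\|n\|=\sqrt2,\quad\|n'\|\le2,\quad\|\gamma'\|\le4\theta. \tag{3.7}$$
Let $\Gamma=\gamma([0,\infty))$, which contains $0$, and let $U_r=\{x:\operatorname{dist}(x,\Gamma)<r\}$.

By (3.6) there is $a\in(0,1)$ such that $\langle w(s),w(t)\rangle\le1-a$ whenever $|s-t|\ge1/64$. For such $s,t\ge0$,
$$\|\gamma(s)-\gamma(t)\|^2\ge a\big(\tau(s)^2+\tau(t)^2\big)\ge a\,\tau(1/64)^2 .$$
We can therefore fix $0<\rho\le\theta/1000$ such that
$$s,t\ge0,\quad\|\gamma(s)-\gamma(t)\|<8\rho\quad\Longrightarrow\quad|s-t|<1/64. \tag{3.8}$$

**Step 2.** We define $p$ and $\chi$. Put $\Phi(x,s)=\langle x-\gamma(s),n(s)\rangle$. Given $x\in U_{4\rho}$, choose $s_0\ge0$ with $\|x-\gamma(s_0)\|<4\rho$. For $|s-s_0|\le1/32$, (3.7) gives $\|x-\gamma(s)\|\le\theta/4$, and so
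$$\partial_s\Phi(x,s)=-\theta+\langle x-\gamma(s),n'(s)\rangle\le-\theta/2 .$$
Also $|\Phi(x,s_0)|<6\rho<\theta/128$. Hence $\Phi(x,\cdot)$ has exactly one zero $\sigma(x)$ in $[s_0-1/32,\,s_0+1/32]$, and $|\sigma(x)-s_0|<1/64$. By (3.8), the zero obtained from any other admissible $s_0$ lies in this same interval. Thus $\sigma(x)$ is well defined.

By the implicit function theorem, $\sigma$ is of class $C^1$ on $U_{4\rho}$ and
$$D\sigma(x)e=-\frac{\langle n(\sigma(x)),e\rangle}{\partial_s\Phi(x,\sigma(x))}.$$
Consequently $\nu=n\circ\sigma$ satisfies
$$\|D\nu(x)e\|\le\frac4\theta\,|\langle\nu(x),e\rangle|,\quad\forall\,x\in U_{4\rho},\ e\in E. \tag{3.9}$$

Take a Lipschitz function $\psi:E\to[0,1]$ equal to $1$ on $U_{2\rho}$ and to $0$ outside $U_{3\rho}$. Define $p=-\psi\nu$ on $U_{4\rho}$ and $p=0$ elsewhere, and put
$$\chi(x)=\max\{0,\,1-\operatorname{dist}(x,\Gamma)/\rho\}.$$
Then $\|p(x)\|\le2$. The mapping $p$ is locally Lipschitz on $E$ with a uniform constant, so it is Lipschitz. Put $A=(1+4/\theta)^2$, let $\Lambda\ge2A$ be a Lipschitz constant for both $p$ and $\chi$, and let $\eta_0=\min\{\rho,\Lambda^{-2}\}$.

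**Step 3.** We prove (a). Outside $U_{4\rho}$ we have $p(x)=0$ and $\|Mx\|\ge\|x\|\ge4\rho$. Hence $x_m\in U_{4\rho}$ for large $m$. Put $s_m=\sigma(x_m)$ and $a_m=t_m\psi(x_m)\ge0$. Then
$$Mx_m+t_mp(x_m)=M\big(x_m-a_mw(s_m)\big),$$
so $x_m-a_mw(s_m)\to0$ by (3.5).

The equation $\Phi(x_m,s_m)=0$ says that $\langle x_m,n(s_m)\rangle=\tau(s_m)$. Taking inner products with $n(s_m)$, we get $\tau(s_m)-a_m\to0$, and therefore $x_m-\gamma(s_m)\to0$. If $s_m\ge0$, then $\gamma(s_m)\in\Gamma$. If $s_m<0$, then
$$\|\gamma(s_m)\|=-\tau(s_m)\le a_m-\tau(s_m).$$
It follows that $\operatorname{dist}(x_m,\Gamma)\to0$. Thus $\chi(x_m)\to1$, and $t_m=a_m$ for large $m$. Since $\tau<\theta$, we conclude that $\limsup t_m\le\theta$.

**Step 4.** We prove (b). The ball $V$ lies in $U_{2\rho}$, where $p=-\nu$. Put
$$\varphi(x)=A\big(2\eta-\langle p(c),x-c\rangle\big).$$
This function is $\Lambda$-Lipschitz, and $0\le\varphi\le4A\eta\le2\Lambda\eta\le1$ on $V$.

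Let $x\in V$, $\|e\|=1$ and $\beta=\langle p(x),e\rangle$. We have $A\|p(c)-p(x)\|\le A\Lambda\eta\le1$. Together with (3.9), this gives
$$\begin{aligned}\langle DQ(x)e,e\rangle&=A\langle p(c),e\rangle\beta+(1-\varphi(x))\langle Dp(x)e,e\rangle\\&\ge A\beta^2-(1+4/\theta)|\beta|\ \ge\ -\tfrac14 .\end{aligned}$$
Integration along segments in $V$ proves (b). $\square$

**Theorem 3.4.** *Let $\mathbb H$ be infinite-dimensional and let $d\ge0$. There are $\alpha<1$ and mappings $B,T\in\mathcal U_d(\mathbb H)$, each the pointwise convex hull of $d+1$ single-valued Lipschitz mappings, with the following properties.*

*(a) $B$ is $(d+1)$-point monotone, and $0$ is not in the closure of the range of $I+B$.*

*(b) $T$ has an $\alpha$-Lipschitz selection on every set of at most $d+1$ points and maps the ball $\{\|x\|\le4\}$ into itself, but $\inf_{x}\operatorname{dist}(x,Tx)>0$.*

**Proof.** We place $d+1$ copies of $p$ at widely separated scales. Every convex combination gives one copy enough weight to exclude a zero. On the other hand, every set of $d+1$ points misses one of the scales.

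**Step 1.** Apply Lemma 3.3 with $\theta=1/(d+2)$. Choose $\kappa\in(0,1)$ with
$$8d\kappa\le\eta_0,\qquad(4\Lambda+48d\Lambda^2)\kappa\le\tfrac14, \tag{3.10}$$
and put $r_j=\kappa^j$. Write $\mathbb H$ as an orthogonal sum $E_0\oplus\dots\oplus E_d\oplus Y$, where each $E_j$ is a copy of $E$. Let $x_j$ denote the component of $x$ in $E_j$. Let $M$ act on each $E_j$ as before and on $Y$ as the identity, so that (3.5) holds on $\mathbb H$.

Put $\chi_0=1$ and $\chi_j(x)=\chi(x_{j-1}/r_{j-1})$ for $1\le j\le d$. Define
$$p_j(x)=r_j\,\chi_j(x)\,p(x_j/r_j)\in E_j,\qquad Px=\operatorname{conv}\{p_0(x),\dots,p_d(x)\}.$$
Then
$$\|p_j(x)\|\le2r_j,\qquad r_j|\chi_j(x)-\chi_j(y)|\le\Lambda\kappa\|x-y\|, \tag{3.11}$$
and each $p_j$ is $3\Lambda$-Lipschitz.

**Step 2.** We show that
$$\inf\{\|Mx+u\|:\ x\in\mathbb H,\ u\in Px\}>0. \tag{3.12}$$
Otherwise there are points $x^m$ and weights $t_j^m\ge0$ with $\sum_jt_j^m=1$ such that $Mx^m+\sum_jt_j^mp_j(x^m)\to0$. The component in $E_j$, divided by $r_j$, gives
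$$M(x_j^m/r_j)+t_j^m\chi_j(x^m)\,p(x_j^m/r_j)\to0 .$$
By Lemma 3.3(a), for every $j$,
$$\chi(x_j^m/r_j)\to1,\qquad\limsup_m t_j^m\chi_j(x^m)\le\theta .$$
The first relation shows that $\chi_j(x^m)\to1$ for all $j$. The second then gives $1\le(d+1)\theta$, which is false.

**Step 3.** We show that on every nonempty set $F$ with $|F|\le d+1$ there is a selection $q$ of $P$ such that, for all $x,y\in F$,
$$\langle q(x)-q(y),x-y\rangle\ge-\tfrac12\|x-y\|^2,\qquad\|q(x)-q(y)\|\le4\Lambda\|x-y\|. \tag{3.13}$$

Apply Lemma 2.5 with $\ell_i=8r_i$ for $1\le i\le d$, and let $j$ be the resulting index. We shall choose $q(x)$ on the segment $[p_j(x),p_{j+1}(x)]$ if $j<d$, and $q(x)=p_d(x)$ if $j=d$. In either case $\|q(x)\|\le2r_j$. Points $x,y$ of different clusters then satisfy
$$\|q(x)-q(y)\|\le4r_j\le\tfrac12\|x-y\|,$$
which implies (3.13). If $j=d$, the clusters are singletons and we are done.

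Let $j<d$ and fix a cluster $S$. Its diameter is at most $\eta r_j$, where $\eta=8d\kappa\le\eta_0$. If $\chi_{j+1}$ vanishes on $S$, take $q=p_{j+1}=0$ on $S$.

Otherwise write $\hat x=x_j/r_j$. Some point $c\in\{\hat x:x\in S\}$ satisfies $\chi(c)>0$, and this whole set lies within distance $\eta$ of $c$. Take $\varphi$ and $Q$ from Lemma 3.3(b), and for $x\in S$ put
$$\begin{aligned}q(x)&=(1-\varphi(\hat x))\,p_j(x)+\varphi(\hat x)\,p_{j+1}(x)\\&=r_j\chi_j(x)Q(\hat x)+\varphi(\hat x)\,p_{j+1}(x).\end{aligned}$$
For $x,y\in S$ we have
$$q(x)-q(y)=r_j\chi_j(x)\big(Q(\hat x)-Q(\hat y)\big)+R, \tag{3.14}$$
where
$$\begin{aligned}R={}&r_j\big(\chi_j(x)-\chi_j(y)\big)Q(\hat y)+\varphi(\hat x)\big(p_{j+1}(x)-p_{j+1}(y)\big)\\&+\big(\varphi(\hat x)-\varphi(\hat y)\big)p_{j+1}(y).\end{aligned}$$
By (3.10) and (3.11),
$$\|R\|\le(2\Lambda\kappa+6\Lambda^2\eta+2\Lambda\kappa)\|x-y\|\le\tfrac14\|x-y\|.$$
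The first term on the right of (3.14) lies in $E_j$. Its inner product with $x-y$ is
$$r_j^2\chi_j(x)\langle Q(\hat x)-Q(\hat y),\hat x-\hat y\rangle\ge-\tfrac14\|x-y\|^2 .$$
Its norm is at most $3\Lambda\|x-y\|$, because $Q$ is $3\Lambda$-Lipschitz. This proves (3.13).

**Step 4.** Define $Bx=2Mx-x+2Px$. If $q$ is as in Step 3, then $2M-I+2q$ is a monotone selection of $B$ on $F$, by (3.5) and (3.13). Since $I+B=2(M+P)$, assertion (a) follows from (3.12).

**Step 5.** Put $L=2+4\Lambda$ and $\varepsilon=1/(2L^2)$, and define $Tx=x-\varepsilon(Mx+Px)$. On $F$, the mapping $g=M+q$ is $L$-Lipschitz and $\frac12$-strongly monotone. Therefore
$$\begin{aligned}\|(x-\varepsilon g(x))-(y-\varepsilon g(y))\|^2&\le(1-\varepsilon+\varepsilon^2L^2)\|x-y\|^2\\&=(1-\varepsilon/2)\|x-y\|^2,\end{aligned}$$
and we may take $\alpha=\sqrt{1-\varepsilon/2}$.

Since $\varepsilon\le1/4$, (3.5) gives
$$\|I-\varepsilon M\|^2\le1-2\varepsilon+4\varepsilon^2\le(1-\varepsilon/2)^2 .$$
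Thus $\|x\|\le4$ and $u\in Tx$ imply $\|u\|\le4(1-\varepsilon/2)+2\varepsilon=4$. Finally, (3.12) gives $\inf_x\operatorname{dist}(x,Tx)>0$. $\square$

**Proof of Theorem 3.1.** Assume (i). Theorem 3.2 with $C=\mathbb H$ and $\mu=1/\lambda$ gives $z\in\tilde x+\lambda B\tilde x$, which is (ii). With $\mu=0$ it gives (iii).

Assume (iii), and let $T$ be as in (iv). Then $I-T\in\mathcal U_d(C)$ is $k$-point monotone. Hence there are $\tilde x\in C$ and $v\in T\tilde x$ with $\langle\tilde x-v,y-\tilde x\rangle\ge0$ for all $y\in C$. The choice $y=v$ gives $v=\tilde x$, so (iv) holds.

If $k\le d+1$, Theorem 3.4 shows that (ii) and (iv) both fail. $\square$

**Remark 3.5.** Taking $d=k-1$ shows that no fixed $k$ suffices without a bound on the dimension of the values. Taking $d=1$ in Theorem 3.4(b) gives a Lipschitz segment-valued self-mapping of a ball that satisfies
$$\min\{\|u-v\|:u\in Tx,\ v\in Ty\}\le\alpha\|x-y\|,\qquad\alpha<1,$$
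and has no approximate fixed point sequence. So the Hausdorff metric in the theorems of Markin and Nadler cannot be replaced by the distance between sets, even for such mappings.

**Remark 3.6.** The threshold is an infinite-dimensional effect. If $\dim\mathbb H<\infty$, then (iii) and (iv) follow from Kakutani's theorem alone, and (ii) holds with $k=2$ for every $d$. To see the latter, keep only the constraint $y=0$ in (3.2). Two-point monotonicity makes the resulting values nonempty. Apply Lemma 2.4 to $x\mapsto\mu(x-z)+B^\circ x$, with $\mu=1/\lambda$, on a ball about $0$ whose radius exceeds the bound in (3.4). The solution satisfies (3.4), so it is an interior point and hence a zero.

## 4 Examples

The first example shows that step (1.1) may be undefined under the two-point definition, even when the split problem has a solution.

**Example 4.1.** Let $\mathbb H_1=\mathbb H_2=\mathbb H$ be infinite-dimensional, and take the segment-valued mapping $B$ of Theorem 3.4 with $d=1$. Fix $v\in B0$ and put
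$$B_1x=Bx-v,\qquad B_2=0,\qquad\mathbb A=I,\qquad\lambda=1 .$$
Both mappings are Lipschitz in the Hausdorff metric and two-point monotone, and $0$ solves the split problem. Since $J_1^{B_2}=I$, step (1.1) requires a point $v_m$ with
$$x_m+v\in v_m+Bv_m .$$
By Theorem 3.4(a), no such point exists when $x_m$ lies in a sufficiently small ball about $-v$. In contrast, Theorem 3.2 shows that the step can always be carried out for three-point monotone mappings $B_i\in\mathcal U_1(\mathbb H_i)$.

The second example shows that Theorem 3.2 cannot be obtained by first extracting a monotone selection. No fixed number of points guarantees one, even for segments in the plane.

**Example 4.2.** Let $k\ge2$ and $\varepsilon=1/k$, and define $B\in\mathcal U_1(\mathbb R^2)$ by
$$B(s,t)=[-1,1]\times\{f(s,t)\},\qquad f(s,t)=\tanh(t-\varepsilon\cos s).$$
Since $\tanh$ is increasing and bounded in modulus by $1$,
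$$\big(f(s,t)-f(s',t')\big)(t-t')\ge-2\varepsilon|s-s'| .$$
Given at most $k$ points $(s_i,t_i)$, number them so that $s_1\le s_2\le\cdots$. By the last inequality, the values $(-1+2i\varepsilon,\ f(s_i,t_i))$ form a monotone selection. Thus $B$ is $k$-point monotone.

Suppose that $B$ had a monotone selection on all of $\mathbb R^2$, and let $a_m$ be its first coordinate at $(m\pi,\,(-1)^m\varepsilon/2)$. Its second coordinate there is $-(-1)^m\tanh(\varepsilon/2)$. Monotonicity at consecutive points gives
$$\pi(a_{m+1}-a_m)\ge2\varepsilon\tanh(\varepsilon/2),\quad\forall\,m\ge0,$$
which contradicts $|a_m|\le1$. The same conclusions hold on $\mathbb R^2\oplus Y$, for any Hilbert space $Y$, for the mapping $(x,y)\mapsto Bx\times\{0\}$.
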